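# A Short Lyapunov Proof of Convergence for Penalized SPSA, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

Wang and Spall stated that simultaneous perturbation stochastic approximation (SPSA) with a growing smooth penalty converges almost surely under six conditions. We give a short direct proof that uses one Lyapunov function and textbook martingale convergence, and that omits two of the six conditions. No hypothesis has to be added if the penalty vanishes on the feasible set and the measurement noise is i.i.d., nonzero, and independent of the perturbations and the starting point. For arbitrary penalties and noise, the statement as printed is false. We prove it under three supplementary conditions, on the penalty, the noise and the gains, and show by examples that none of the three can be deleted.

## 1 Introduction

We study the problem

$$\min_{\theta\in G}L(\theta),\qquad G=\{\theta\in\mathbb R^d:\ q_j(\theta)\le0,\ j=1,\dots,s\},\tag{1}$$

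with a unique solution $\theta^*$. The constraints $q_j$ are known and continuously differentiable. The cost $L$ has gradient $g$, but can be observed only through noisy values.

Stochastic approximation can handle such constraints by projection [2, 3], by penalties or multipliers [2, 4], or by switching between cost steps and constraint steps [5]. Wang and Spall [1] combine a growing penalty with Spall's two-measurement gradient estimate [6]. Their main result, [1, Theorem 3.2], asserts almost sure convergence under conditions (C.1)–(C.6), recalled below. Its proof, the only one we know, is a reduction to a theorem of Spall and Cristion [7] on time-varying regression functions. It also relies on the theory of penalized minimizers and on earlier analyses of the gradient estimate.

The proof given here needs none of these results. Taking $\theta^*=0$, it follows the logarithm of

$$1+\tfrac12\|\theta\|^2+P(\theta)+L(\theta)/r_n$$

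along the iterates, where $P$ is the penalty and $r_n$ its weight. One inequality gives both boundedness and convergence. Conditions (C.1) and (C.6) are not used.

The printed statement cannot be proved literally, because Section 4 gives counterexamples to it. Theorem 3.2 therefore assumes (C.2)–(C.5) and three supplementary conditions. Corollary 3.4 shows that all three are automatic for a penalty vanishing on $G$ and nonzero i.i.d. noise independent of the perturbations and the starting point. In that setting we obtain the full assertion of [1] from fewer hypotheses.

Several ingredients have precedents. The closest to our descent step is Peypouquet's analysis of the deterministic convex penalty iteration [8] (see also [9]), where descent of the penalized cost controls the discretization error under a bound on the product of gain and penalty weight. Obtaining boundedness and convergence from a single Lyapunov function goes back at least to Gladyshev [10] and Robbins and Siegmund [11]; see [12] for biased gradient estimates. Our last-visit argument is of the kind used by Derman and Sacks [13]. The cancellation of cross terms is from [6], and the truncation is that of Kolmogorov's three-series theorem. That random perturbations neutralize noise independent of them is known from Granichin's work [14].

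## 2 Constrained SPSA Algorithms

### 2.1 Penalty Functions

Let $P:\mathbb R^d\to\mathbb R$ be a differentiable penalty, positive exactly outside $G$. For positive weights $r_n\uparrow\infty$, put $L_n=L+r_nP$. The basic example is the quadratic penalty

$$P(\theta)=\tfrac12\sum_{j=1}^s\big(q_j(\theta)\big)_+^2,\qquad t_+=\max\{t,0\}.\tag{2}$$

As in the statement of [1, Theorem 3.2], $P$ does not depend on $n$. The augmented Lagrangian with changing multipliers is treated in Section 3.2.

### 2.2 The Algorithm

Let $a_n,c_n>0$ be deterministic, with $a_n\to0$, $\sum a_n=\infty$ and $c_n\to0$. The iteration is

$$\theta_{n+1}=\theta_n-a_n\hat g_n-a_nr_n\nabla P(\theta_n),\tag{3}$$

$$\hat g_n=\frac{L(\theta_n+c_n\Delta_n)-L(\theta_n-c_n\Delta_n)+\epsilon_n}{2c_n}\,\Delta_n^{-1}.$$

Here $\Delta_n$ is the random perturbation, $\Delta_n^{-1}$ is its coordinatewise reciprocal, and $\epsilon_n$ is the difference of the two measurement errors.

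Let $\mathcal F_n$ be generated by $\theta_1$ and the pairs $(\Delta_k,\epsilon_k)$ with $k<n$, and write $E_n=E[\,\cdot\mid\mathcal F_n]$. As usual, $\Delta_n$ is drawn independently of $\mathcal F_n$. We set

$$\xi_n=\frac{a_n\epsilon_n}{2c_n}\Delta_n^{-1},\qquad Z_n=\|\Delta_n^{-1}\|.$$

## 3 Convergence

### 3.1 Convergence Theorem

Besides the Borel–Cantelli lemma, we quote only the following facts ([15, §12.13], applied to each coordinate, and [16, Corollary 2.3]).

**THEOREM 3.1** *Let the vectors $m_n$ and the scalars $X_n\ge0$ be $\mathcal F_{n+1}$-measurable and uniformly bounded, with $E_nm_n=0$.*

*(a) $\sum m_n$ converges a.s. if and only if $\sum E_n\|m_n\|^2<\infty$ a.s.*

*(b) $\sum X_n<\infty$ a.s. if and only if $\sum E_nX_n<\infty$ a.s.*

Call a sequence $\zeta_n$ *negligible* if $\sum\|\zeta_n\|^2<\infty$ a.s. and $\sum h_n^T\zeta_n$ converges a.s. for every uniformly bounded sequence of $\mathcal F_n$-measurable vectors $h_n$. This property is preserved by sums and by uniformly bounded $\mathcal F_n$-measurable scalar factors. Sequences that are a.s. absolutely summable have it. By Theorem 3.1, so does any sequence $m_n$ satisfying the equivalent conditions in (a).

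The conditions of [1] are as follows.

**(C.1)** For large $n$, $\nabla L_n$ has exactly one zero.

**(C.2)** The $\Delta_{ni}$ are i.i.d., symmetric and bounded, and $E|\Delta_{ni}|^{-1}<\infty$.

**(C.3)** $\sum\xi_n$ converges a.s.

**(C.4)** For each $\rho>0$ there are $\delta,M>0$ such that, whenever $x=\theta-\theta^*$ has $\|x\|\ge\rho$:

- if $\theta\in G$, then $x^Tg(\theta)\ge\delta\|x\|$;
- if $\theta\notin G$, then either $x^Tg(\theta)\ge\delta\|x\|$ and $x^T\nabla P(\theta)\ge0$, or $x^Tg(\theta)\ge-M$ and $x^T\nabla P(\theta)\ge\delta\|x\|$.

**(C.5)** $a_nr_n\to0$, and $g$ and $\nabla P$ are Lipschitz.

**(C.6)** For each $\tau>0$ and nonempty $S\subset\{1,\dots,d\}$ there is $\rho'>\tau$ such that

$$\limsup_n\left|\frac{\sum_{i\notin S}x_i\,\partial_iL_n(\theta)}{\sum_{i\in S}x_i\,\partial_iL_n(\theta)}\right|<1$$

whenever $x=\theta-\theta^*$ has $|x_i|<\tau$ for $i\notin S$ and $|x_i|\ge\rho'$ for $i\in S$.

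The supplementary conditions are these.

**(B.1)** $(\theta-\theta^*)^T\nabla P(\theta)\ge0$ for $\theta\in G$.

**(B.2)** $\sum_n\big\|E_n[\xi_n\mathbf 1\{\|\xi_n\|\le1\}]\big\|<\infty$ a.s.

**(B.3)** $\sum_nE\min\{1,a_n^2Z_n^2\}<\infty$.

**THEOREM 3.2** *Under (C.2)–(C.5) and (B.1)–(B.3), the iterates (3) converge to $\theta^*$ almost surely.*

*Proof.* Normalize so that $\theta^*=0$ and $L(0)=P(0)=0$. The letter $C$ denotes deterministic constants independent of $n$ and $\theta$. By (C.4) and (B.1), $\theta^T\nabla P(\theta)\ge0$ everywhere, so $P\ge0$. The same conditions give, for each $\rho>0$,

$$\theta^T\nabla L_n(\theta)\ge\delta\|\theta\|\qquad\text{for }\|\theta\|\ge\rho,\tag{4}$$

as soon as $(r_n-1)\delta\rho\ge M$.

*Step 1: the estimation error.* We show that

$$a_n\hat g_n=a_n\big(g(\theta_n)+b_n\big)+(1+\|\theta_n\|)\zeta_n,\qquad\|b_n\|\le Cc_n,\quad\zeta_n\text{ negligible}.\tag{5}$$

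Write $\xi_n=\xi_n\mathbf 1\{\|\xi_n\|>1\}+\beta_n+m_n$, where $\beta_n$ is the conditional mean in (B.2). The first term is eventually zero by (C.3), and the second is absolutely summable. So (C.3) forces the bounded martingale differences $m_n$ to have a convergent sum. Hence $\xi_n$ is negligible.

Since $g$ is Lipschitz and $\Delta_n$ is bounded, the remaining error $D_n=\hat g_n-g(\theta_n)-\xi_n/a_n$ has coordinates

$$D_{ni}=\sum_{j\ne i}g_j(\theta_n)\frac{\Delta_{nj}}{\Delta_{ni}}+\frac{R_n}{\Delta_{ni}},\qquad|R_n|\le Cc_n.$$

In particular, $\|D_n\|\le C(1+\|\theta_n\|)Z_n$. Put $I_n=\mathbf 1\{a_nZ_n\le1\}$ and $b_n=E_n[I_nD_n]$. Reversing the sign of $\Delta_{ni}$ preserves $I_n$ and negates the sum over $j$. That sum therefore contributes nothing to $b_n$, and $\|b_n\|\le Cc_n$ by (C.2).

The martingale differences $a_n(I_nD_n-b_n)/(1+\|\theta_n\|)$ are bounded, with conditional second moments at most $C\,E\min\{1,a_n^2Z_n^2\}$. By (B.3) they are negligible. By (B.3) and Borel–Cantelli, $I_n=1$ eventually. This proves (5).

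*Step 2: one descent inequality.* Define

$$U(\theta)=1+\tfrac12\|\theta\|^2+P(\theta),\qquad V_n=U+L/r_n.$$

By (C.5), $|L|\le CU$, so $V_n/U\to1$ uniformly. The gradient $\nabla V_n(\theta)=\theta+\nabla L_n(\theta)/r_n$ has a Lipschitz constant $\kappa$ independent of $n$, and norm at most $C(1+\|\theta\|)$. From now on, take $n$ so large that $2\kappa a_nr_n\le1$ and $V_n\ge U/2$. Then also $V_n\ge(1+\|\theta\|)^2/6$.

By (5), $\theta_{n+1}=\theta_n-a_np_n-w_n$, where $p_n=\nabla L_n(\theta_n)+b_n$ and $w_n=(1+\|\theta_n\|)\zeta_n$. Taylor's inequality gives

$$V_n(\theta_{n+1})-V_n(\theta_n)\le-a_n\theta_n^Tp_n-\frac{a_n}{r_n}(p_n-b_n)^Tp_n+\kappa a_n^2\|p_n\|^2-\nabla V_n(\theta_n)^Tw_n+\kappa\|w_n\|^2.$$

Now $(p_n-b_n)^Tp_n\ge\frac12(\|p_n\|^2-\|b_n\|^2)$ and $\kappa a_n^2\le a_n/(2r_n)$. So the first three terms on the right total at most $-a_nA_n$, where

$$A_n=\theta_n^Tp_n-\frac{\|b_n\|^2}{2r_n}.$$

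Also, $V_{n+1}\le\big(1+C(r_n^{-1}-r_{n+1}^{-1})\big)V_n$. Put $v_n=\log V_n(\theta_n)\ge-\log2$. Using $\log(1+t)\le t$, we obtain

$$v_{n+1}\le v_n-a_ne^{-v_n}A_n+s_n,\qquad s_n=-h_n^T\zeta_n+6\kappa\|\zeta_n\|^2+C(r_n^{-1}-r_{n+1}^{-1}).\tag{6}$$

Here $h_n=(1+\|\theta_n\|)\nabla V_n(\theta_n)/V_n(\theta_n)$ is uniformly bounded and $\mathcal F_n$-measurable. Thus $\sum s_n$ converges a.s.

*Step 3: the last visit to a ball.* Fix a sample path on which $\sum s_n$ converges. Fix $\rho>0$, and let $\ell_\rho=\max_{\|\theta\|\le\rho}\log U(\theta)$.

Along indices with $\|\theta_n\|<\rho$, we have $v_n\le\ell_\rho+o(1)$ and $a_nA_n=O(a_nr_n)=o(1)$. So (6) gives

$$v_{n+1}\le\ell_\rho+o(1).\tag{7}$$

For large $n$ with $\|\theta_n\|\ge\rho$, (4) and $b_n\to0$ give $A_n\ge\delta\rho/2$. So

$$v_{n+1}\le v_n-\tfrac12\delta\rho\,a_ne^{-v_n}+s_n.\tag{8}$$

If (8) held for all large $n$, then $v_n$ would be bounded above. Summing (8) and using $\sum a_n=\infty$ would then give $v_n\to-\infty$, which is impossible. Hence $\|\theta_n\|<\rho$ infinitely often.

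Let $m=m(n)$ be the last index before $n$ with $\|\theta_m\|<\rho$. Then $m(n)\to\infty$, and (7) and (8) give

$$v_n\le v_{m+1}+\sum_{m<k<n}s_k\le\ell_\rho+o(1).$$

Letting $\rho\to0$ yields $\limsup v_n\le0$. Therefore $U(\theta_n)\to1$, and $\theta_n\to0$. ∎

The squared distance alone would leave an error of order $a_n^2r_n^2$, which (C.5) does not make small relative to $a_n$. The term $L_n/r_n$ in $V_n$ absorbs this error, and the logarithm makes the martingale weights $h_n$ bounded. This is why we need neither a stability assumption nor a summability condition on $a_nr_n$ or $a_nc_n$.

The next result shows how little (B.1)–(B.3) ask in the usual models.

**PROPOSITION 3.3** *Assume (C.2) and (C.3).*

*(a) If $P=0$ on $G$, then (B.1) holds.*

*(b) If $\epsilon_n$ and $\Delta_n$ are conditionally independent given $\mathcal F_n$, then (B.2) holds. If also $\Pr(|\epsilon_n|\ge c_n\mid\mathcal F_n)\ge p$ for a constant $p>0$ and all large $n$, then (B.3) holds.*

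*(c) If $E[\epsilon_n\mid\mathcal F_n,\Delta_n]=0$ and $\sum E\|\xi_n\|^2<\infty$, then (B.2) holds.*

*(d) If $a_n\le a/n$ for a constant $a$, or if $E\Delta_{ni}^{-2}<\infty$ and $\sum a_n^2<\infty$, then (B.3) holds.*

*Proof.* (a) Each point of $G$ minimizes $P$, so $\nabla P=0$ there.

(b) Replacing $\Delta_n$ by $-\Delta_n$ shows that $\xi_n$ is conditionally symmetric, so every term in (B.2) is zero. The argument for $\xi_n$ in Step 1 used only (C.3) and (B.2), and gives $\sum\|\xi_n\|^2<\infty$ a.s. By Theorem 3.1(b), $\sum E_n\min\{1,\|\xi_n\|^2\}<\infty$ a.s. Under the additional hypothesis, the $n$th term is eventually at least $(p/4)E\min\{1,a_n^2Z_n^2\}$.

(c) Since $E_n\xi_n=0$, the $n$th term in (B.2) equals $\|E_n[\xi_n\mathbf 1\{\|\xi_n\|>1\}]\|$, which is at most $E_n\|\xi_n\|^2$.

(d) In the first case, the bound $\sum_n\min\{1,t^2/n^2\}\le2t$ shows that the series is at most $2aEZ_1$. The second case is immediate. ∎

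Part (b) allows biased, serially dependent and heavy-tailed noise. Parts (c) and (d) cover the usual square-integrable martingale model of SPSA. Parts (a) and (b) give the following.

**COROLLARY 3.4** *Suppose that $P=0$ on $G$ and that the $\epsilon_n$ are i.i.d., not a.s. zero, and independent of $(\theta_1,\Delta_1,\Delta_2,\dots)$. Then (C.2)–(C.5) alone imply $\theta_n\to\theta^*$ almost surely.*

### 3.2 Augmented Lagrangians

Let $P$ be the quadratic penalty (2). For $\mathcal F_n$-measurable multipliers $\lambda_{nj}\in[0,\Lambda]$, define

$$P_n=\tfrac12\sum_{j=1}^s\Big[(q_j+\lambda_{nj}/r_n)_+^2-(\lambda_{nj}/r_n)^2\Big].$$

**PROPOSITION 3.5** *Assume (C.2), (C.3), (C.5), (B.2), (B.3), and one of the following:*

*(a) the $q_j$ are convex, and (C.4) holds for $P$;*

*(b) the $\nabla q_j$ are bounded and uniformly continuous, and (C.4) holds for every $P_n$ with $\delta,M$ independent of $n$.*

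*Then (3), run with $\nabla P_n$ in place of $\nabla P$, converges to $\theta^*$ almost surely.*

*Proof.* Take $\theta^*=0$. We have $r_n\nabla P_n=r_n\nabla P+u_n$, where $u_n=\sum_j\nu_{nj}\nabla q_j$, $0\le\nu_{nj}\le\Lambda$, and $\nu_{nj}(\theta)=0$ unless $q_j(\theta)>-\Lambda/r_n$.

The $\nabla q_j$ are bounded in case (a) too, because $q_j$ is convex and $q_j\le\sqrt{2P}\le C\|\theta\|$. Thus $u_n$ is uniformly bounded. Replace $b_n$ by $b_n+u_n(\theta_n)$ in Steps 2 and 3. Since $\|b_n+u_n\|^2/r_n\to0$, it suffices to verify (4) for $L+r_nP_n$ and large $n$, with $\delta/2$ in place of $\delta$.

In case (a), convexity gives $\theta^T\nabla q_j(\theta)\ge q_j(\theta)-q_j(0)\ge q_j(\theta)$. Hence $\theta^Tu_n\ge-s\Lambda^2/r_n$, and (4) for $L_n$ gives the claim.

In case (b), the claim follows from (C.4) outside $G$. Letting $n\to\infty$ in (C.4) shows that $P$ is nondecreasing along rays from $0$, so $G$ is star-shaped about $0$. Now let $\theta\in G$ with $\|\theta\|\ge\rho$ and $\nu_{nj}(\theta)>0$. Put $e=\theta/\|\theta\|$ and $t=r_n^{-1/2}$, with $n$ so large that $t\le\rho$. If $\omega$ is a modulus of continuity of $\nabla q_j$, then

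$$0\ge q_j(\theta-te)\ge-\Lambda t^2-t\,e^T\nabla q_j(\theta)-t\,\omega(t).$$

Hence $\theta^Tu_n\ge-o(1)\|\theta\|$ uniformly over $\theta\in G$ with $\|\theta\|\ge\rho$. The first part of (C.4) completes the proof. ∎

## 4 Counterexamples

Each example below satisfies (C.1)–(C.6) and two of the three supplementary conditions. In each, $\theta^*=0$ and $\Pr(\theta_n\to0)=0$. Throughout, the $\Delta_{ni}$ are independent fair signs and $c_n=1/n$.

**Example 1: (B.1) cannot be deleted.** Take $d=1$, $\epsilon_n=0$, $a_n=1/n$, $r_n=\sqrt n$, and

$$q_1(\theta)=\theta,\qquad L(\theta)=\tfrac12\theta^2-\theta,\qquad P(\theta)=\log\frac{1+e^\theta}{2}.$$

This penalty is negative inside $G$, which [1, §2.1] permits. For $\theta\le0$ we have $\theta g\ge|\theta|$. For $\theta>0$ we have $\theta g\ge-1/4$ and $\theta P'\ge\theta/2$. This gives (C.4), and the other conditions are immediate.

If $\theta_n\to0$, then $\theta_{n+1}-\theta_n=-(\frac12+o(1))n^{-1/2}$, a contradiction.

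**A planar problem.** For the other two examples, write $\theta=(x,y)$ and $\sigma_n=\Delta_{n1}\Delta_{n2}$. The $\sigma_n$ are independent fair signs. Let $\chi$ be smooth, compactly supported and equal to $x$ near the origin. Put $\varphi=1+\eta\chi$, with $\eta\ge0$ so small that $\varphi>0$ and $2\varphi+\theta^T\nabla\varphi\ge0$.

The four constraints $\pm y\sqrt\varphi\le0$ and $\pm x-1\le0$ define $G=[-1,1]\times\{0\}$. We use their quadratic penalty and a quadratic cost:

$$P=\tfrac12y^2\varphi+\tfrac12(|x|-1)_+^2,\qquad L=\tfrac12(x^2+y^2)+\gamma y.$$

Both gradients are Lipschitz, and $\theta^T\nabla P\ge0$ everywhere. For large $\rho'$, the ratio in (C.6) tends to $y^2/(|x|(|x|-1))$ if $S=\{1\}$, and to $|x|(|x|-1)_+/y^2$ if $S=\{2\}$. It is zero if $S=\{1,2\}$. So (C.6) holds.

**Example 2: (B.3) cannot be deleted.** Take $\gamma=1$, $\eta=0$, $\epsilon_n=0$, $a_n=1/\log_2(n+1)$ and $r_n=a_n^{-1/2}$. Strong convexity gives (C.1). For (C.4), if $|y|\le\|\theta\|^2/2$, then $\theta^Tg\ge\|\theta\|^2/2$. Otherwise $\theta\notin G$, $\theta^Tg\ge-1/4$, and $\theta^T\nabla P\ge y^2\ge\|\theta\|^4/4$.

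On the event $\theta_n\to0$,

$$x_{n+1}=x_n-a_n(\sigma_n+o(1)).$$

The index block $[2^k,2^{k+1})$ contains $\lfloor2^k/k\rfloor$ disjoint strings of $k$ consecutive indices. On each string, $\sigma_n\equiv1$ with probability $2^{-k}$. These events are independent and their probabilities have infinite sum, so a.s. infinitely many occur. Across each such string, $x_n$ falls by at least $(1-o(1))k/(k+1)$, which contradicts convergence.

This example locates a gap in [1]. The proof there uses that the error $D_n$ tends to zero. When $d\ge2$ and $g(\theta^*)\ne0$, its cross terms need not do so.

**Example 3: (B.2) cannot be deleted.** Take $\gamma=0$, $\eta>0$, $a_n=1/n$ and $r_n=\sqrt n$. Since $\theta^Tg=\|\theta\|^2$, $\theta^T\nabla P\ge0$ and $\nabla L_n(0)=0$, both (C.1) and (C.4) hold. Define

$$t_n=(-1)^kn^{-1/4}\quad\text{for }k^3\le n<(k+1)^3,\qquad z_n=t_n-t_{n+1}-n^{-1/2}t_n,\qquad\epsilon_n=2z_n\Delta_{n2}.$$

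The errors $\epsilon_n$ are independent, bounded and centered, but are correlated with the perturbations. We have $\xi_n=z_n(\sigma_n,1)$.

On the $k$th block, the terms $n^{-1/2}t_n$ have one sign and sum to $(-1)^k3k^{-1/4}+O(k^{-5/4})$. So $\sum z_n$ converges. The differences $t_n-t_{n+1}$ are $O(n^{-5/4})$ within blocks and $O(k^{-3/4})$ at their ends, so $\sum z_n^2<\infty$. Hence $\sum\sigma_nz_n$ converges a.s., and (C.3) holds.

On the event $\theta_n\to0$, for large $n$ the iteration reads

$$x_{n+1}=x_n-n^{-1}\big(x_n+\sigma_ny_n+\tfrac12\eta\sqrt n\,y_n^2\big)-\sigma_nz_n,$$

$$y_{n+1}=y_n-n^{-1}(y_n+\sigma_nx_n)-n^{-1/2}(1+\eta x_n)y_n-z_n.$$

The second equation gives

$$y_{n+1}-t_{n+1}=\big(1-n^{-1/2}(1+\eta x_n)\big)(y_n-t_n)+o(n^{-3/4}).$$

Thus $Y_n=n^{1/4}|y_n-t_n|$ satisfies $Y_{n+1}\le(1-\frac12n^{-1/2})Y_n+o(n^{-1/2})$. It follows that $Y_n\to0$, and so $\sqrt n\,y_n^2\to1$. The first equation becomes

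$$x_{n+1}=x_n-\frac{\eta/2+o(1)}{n}-\sigma_nz_n.$$

This forces $x_n\to-\infty$ a.s. on the event, a contradiction. The growing penalty has turned a vanishing oscillation across $G$ into a persistent drift along it.

## 5 Conclusions and Remarks

Under (C.2)–(C.5) and (B.1)–(B.3), convergence of penalized SPSA follows from the single inequality (6). In the independent-noise setting of Corollary 3.4, the supplementary conditions are automatic. In general none can be deleted, although we do not claim that they are the weakest possible repairs.

The argument uses the Lipschitz gradient of the penalty in an essential way. It does not address the nonsmooth absolute value penalty, which lies outside (C.5), or the separate asymptotic normality result of [1].
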